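# Lower Bounds for Critical Points of Least-Squares Problems, for tanh Nets and Their Analytic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sontag proved that a single-hidden layer net with $r$ weights, whose activation is odd, analytic, definable and satisfies an independence property, has boundedly many irreducible critical points on generic samples of size $N\ge 2r+1$. For $K$ units with activation $\tanh$ he gave the bound $2^{8(NK)^2}$. We show that no rate is valid for all of these activations. For every function $f$, there is such a sigmoid, arbitrarily close to $\tanh$, for which every net with at least two inputs has at least $f(N)$ inequivalent strict local minima on an open set of samples, for each $N\ge\max(2r+1,53)$. For $\tanh$ itself and $m$ inputs, we construct open sets of samples with $K^{mK}$ inequivalent strict local minima when $N=2r+1$, and with order $N^{(m+1)K}$ of them when the net is fixed. Finally, the exponent $2$ on $NK$ in Sontag's bound can be lowered, uniformly in $m$, exactly as far as the corresponding exponent in Khovanskii's fewnomial bound.

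## 1 Introduction

When a neural network is fitted to data by local search, the procedure may stop at any local minimum of the loss. The number of these minima is thus one of the simplest measures of the difficulty of the fitting problem. We study it for nets with $m$ inputs, one hidden layer of $K$ units, and an odd activation $\theta$:

$$\beta(x,u)=c_0+\sum_{i=1}^K c_i\,\theta(A_iu+b_i).$$

Here $u\in\mathbb R^m$, the $A_i$ are row vectors, and $x$ lists all $r=K(m+2)+1$ weights. Weights are taken in the open set $\mathbb X$ of *irreducible* parameters, for which $c_i\ne0$ and $A_i\neq0$ for $i\geq1$, and $(A_i,b_i)\ne\pm(A_j,b_j)$ for $i\ne j$. A sample $(u,y)\in(\mathbb R^m)^N\times\mathbb R^N$ determines the loss

$$E^{(u,y)}(x)=\frac12\sum_{j=1}^N\big(\beta(x,u_j)-y_j\big)^2 .$$

Two upper bounds were established by Sontag [11], both for generic samples with $N\ge2r+1$. First, the number of critical points in $\mathbb X$ is at most some constant $\rho_\theta(m,K,N)$, provided that $\theta$ is analytic, is definable from the exponential and restricted analytic functions, and has a linear independence property (see Appendix A). Second, $\rho_{\tanh}(m,K,N)\le 2^{8(NK)^2}$. The only lower bound offered in [11] comes from permuting the units, which does not change the function computed. One may therefore ask whether the first result has a quantitative form, and how much room there is in the second.

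Our main result (Theorem 1) answers the first question negatively. Given any $f:\mathbb N\to\mathbb N$, we find an entire function $\Phi$, as close to the identity as desired, so that $\theta=\Phi\circ\tanh$ is an increasing sigmoid satisfying all the above hypotheses and the following holds. For all $m\ge2$, all $K$, and all $N\ge\max(2r+1,53)$, there is an open set of samples on which strict local minima compute at least $f(N)$ different functions. Thus, even for a net with five weights, an arbitrarily small analytic perturbation of $\tanh$ defeats any proposed bound in terms of $N$. Along a subsequence of sample sizes, this happens for $\Phi$ generic in the sense of Baire (Corollary 4.2).

For $\tanh$ itself, and all $m$, $K$ and $N\ge 2r+1$, Theorem 2 provides an open set of samples on which strict local minima compute at least

$$\lfloor n/K\rfloor^K\,n^{mK},\qquad n=\Big\lfloor\frac{N-3}{2m+2}\Big\rfloor,$$

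different functions. At the smallest sample size allowed in [11] this is at least $K^{mK}$. So the count is superexponential in $K$ after symmetries have been removed, even with scalar inputs.

We do not close the gap between this estimate and Sontag's. However, Theorem 3 shows that the best bound depending only on $NK$ has the same growth as the largest number $\Xi(t)$ of nondegenerate positive solutions of a system with $t$ monomials. In particular, a bound $2^{O((NK)^\alpha)}$ holds uniformly in $m$ if and only if $\Xi(t)\le 2^{O(t^\alpha)}$. All these are worst-case results. The open sets may be very small, and nothing is claimed about random data.

The closest earlier lower bound is that of Auer, Herbster and Warmuth [2], who found $\lfloor N/d\rfloor^d$ local minima for a single neuron with $d$ weights and no output layer; see also [10]. We borrow their idea of multiplying counts over input coordinates. In Theorem 2 the counts multiply also over biases and over units, although all units share the same samples. That restricted analytic functions obey no uniform degree bounds is known from examples in which an analytic graph meets algebraic curves, of a sparse sequence of degrees, in very many points; see [7] and [5, §1.5.2]. Theorem 1 rests on a gap series too. The new difficulties are that the activation must remain a definable sigmoid on the whole line, that the initial terms of the series must be cancelled using only the data of a least-squares problem, and that every large $N$ is to be reached. Minima were produced by prescribing residuals in [6], and difference quotients of an activation are a standard tool in approximation theory [9].

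Section 2 fixes terminology and reduces the counting to a notion that is stable under uniform limits. Section 3 describes a large family of limits of loss functions. Section 4 applies it to perturbations of $\tanh$, and Section 5 to $\tanh$ itself. The results quoted from the literature are stated in Appendix A.

## 2 Activations, Counts, and Wells

**Definition 2.1** An activation is *admissible* if it has the form $\theta=\Phi\circ\tanh$, where $\Phi$ is an odd entire function, real on the real axis, with $\Phi(1)=1$ and $\Phi'>0$ on $[-1,1]$. We also call $\Phi$ admissible. □

Throughout, $\theta$ is admissible. It is odd, and it increases from $-1$ to $1$. Its derivative is positive and decays exponentially. With $\kappa=2\Phi'(1)>0$,

$$1+\theta(z)=\kappa e^{2z}(1+o(1))\qquad\text{as } z\to-\infty. \tag{1}$$

Fact A.2 applies to $\theta$. Indeed, $\theta$ is analytic, and it is definable because only the restriction of $\Phi$ to $[-1,1]$ is involved. It extends analytically to the strip $|\operatorname{Im}z|\le\pi/2$ with $\pm i\pi/2$ removed. On each neighborhood of $i\pi/2$ in this strip, $\tanh$ takes all sufficiently large values in the closed upper half-plane. There $\Phi$ is unbounded, by reflection and Liouville's theorem. The point $-i\pi/2$ is symmetric, so Fact A.1 gives the independence property.

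For $N\ge2r+1$, let $\rho_\theta(m,K,N)$ be the least constant for which Fact A.2 holds. Let $\mu_\theta(m,K,N)$ be the largest $M$ such that, for every sample in some nonempty open set, at least $M$ different functions are computed by strict local minima of the loss in $\mathbb X$. Permutations and sign changes of units preserve the loss, so

$$\rho_\theta(m,K,N)\ge 2^KK!\,\mu_\theta(m,K,N). \tag{2}$$

**Definition 2.2** A *well* of a continuous function $G$ on a Euclidean space is a nonempty compact set $W$ with $\min_WG<\min_{\partial W}G$. □

A well has a local minimum in its interior. It remains a well if we add to $G$ a constant, or a function that is small enough on $W$.

Write $e_1$ for the first coordinate vector, and consider the following open subset of $\mathbb X$:

$$\mathbb X^+=\{x\mid c_i>0 \text{ and } A_ie_1>0\text{ for }i\ge1,\quad b_1<\dots<b_K\}.$$

For any $N$, let $\nu_\theta(m,K,N)$ be the supremum, over all samples of size $N$, of the number of pairwise disjoint wells of the loss contained in $\mathbb X^+$.

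**Lemma 2.3** If $N\ge2r+1$, then $\mu_\theta(m,K,N)\ge\nu_\theta(m,K,N)$.

*Proof.* A finite family of wells persists on an open set of samples. The exceptional set in Fact A.2 is nowhere dense, so a smaller nonempty open set avoids it. For samples in that set there are finitely many critical points in $\mathbb X$, and hence all local minima in $\mathbb X$ are strict. By the last part of Fact A.2, different points of $\mathbb X^+$ compute different functions. ■

A unit can be added at the cost of one sample for each of its weights.

**Lemma 2.4** $\nu_\theta(m,K+1,N+m+2)\ge\nu_\theta(m,K,N)$.

*Proof.* For $\xi=(c,A,b)$ and $p\in\mathbb R^m$, put $\psi(\xi,p)=c\,(1+\theta(Ap+b))$. Let $s$ be the first coordinate of $p$. At $\xi_0=(1,e_1^{\top},0)$, the partial derivatives of $\psi$ with respect to $\xi$ are $1+\theta(s)$, $\theta'(s)$, and the coordinates of $\theta'(s)p$. These are linearly independent functions of $p$: in a linear relation, first let $s\to\infty$ and then divide by $\theta'(s)$.

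Hence there are $p_1,\dots,p_{m+2}$ for which $\Psi(\xi)=(\psi(\xi,p_j))_j$ is a local diffeomorphism at $\xi_0$. Let $Z$ be the image, under its local inverse, of the closed ball of radius $\delta$ about $\Psi(\xi_0)$. Take $\delta$ so small that $c>0$ and $Ae_1>0$ on $Z$.

Suppose that a loss $E$ has disjoint wells $W_1,\dots,W_M\subset\mathbb X^+$. Pick $\Delta>0$ with $\min_{\partial W_k}E\ge\min_{W_k}E+\Delta$ for all $k$. For positive constants $\Lambda$ and $T$, parameterize the nets with $K+1$ units as

$$\beta(x,u)+\Lambda\,\psi(\xi,u-Te_1).$$

This is an invertible linear change of weights. Add the inputs $p_j+Te_1$, with target vector $\Lambda\Psi(\xi_0)$. For fixed $\Lambda$, as $T\to\infty$, the new loss equals

$$E(x)+\tfrac12\big\|\Lambda(\Psi(\xi)-\Psi(\xi_0))+g_T(x)\big\|^2+o(1)$$

uniformly on each $W_k\times Z$. Here $g_T(x)=(\beta(x,p_j+Te_1))_j$ has norm at most $C$ on the wells, with $C$ independent of $\Lambda$ and $T$.

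Fix $\Lambda$ with $\Lambda\delta>C+\sqrt{2\Delta}$. For each $x\in W_k$, the middle term then vanishes at some $\xi\in Z$ and exceeds $\Delta$ on $\partial Z$. So the sets $W_k\times Z$ are wells for large $T$. The bias of the new unit tends to $-\infty$, so these wells lie in $\mathbb X^+$ once that unit is listed first. ■

## 3 Limits of Loss Functions

The samples will be designed for units that are very steep in the first input coordinate. We write the weights of a unit as $A=a+Te_1^{\top}$, keep $\omega=(a,b)\in\mathbb R^{m+1}$ in a compact set, and let $T\to\infty$. The coordinates of $a$ are $a_1,\dots,a_m$.

An *atom* is a function of $\omega$ of one of the following two kinds:

- a *sigmoidal atom* $\theta(b+v+a\cdot w)$, where $v\in\mathbb R$, $w\in\mathbb R^m$ and $w_1=0$;
- an *exponential atom* $\exp(2\sigma b+a\cdot\lambda)$ of *sign* $\sigma=\pm1$, where $\lambda\in\mathbb R^m$ and $\lambda_1<0$.

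Given a list of $n$ atoms and an integer $N\ge n+2$, define $\gamma:\mathbb R^{m+1}\to\mathbb R^N$ as follows. Each sigmoidal atom in the list is a coordinate of $\gamma$. Each exponential atom of sign $\sigma$ contributes the constant coordinate $-\sigma$. One further coordinate is $-1$, and the remaining ones, of which there is at least one, are $1$. We write $\mathbf 1$ for the vector of ones.

**Lemma 3.1** Let $H$ be a linear combination of the constant $1$ and the listed atoms, and let $y^0\in\mathbb R^N$. Suppose that

$$G=\frac12\Big\|c_0\mathbf 1+\sum_{i=1}^Kc_i\gamma(\omega_i)-y^0\Big\|^2+\sum_{i=1}^Kc_iH(\omega_i) \tag{3}$$

has $M$ disjoint wells in the region $c_1,\dots,c_K>0$, $b_1<\dots<b_K$. Then $\nu_\theta(m,K,N)\ge M$.

*Proof.* Choose $R>0$ with $2R>|\lambda_1|$ for every exponential atom in the list. Use the input $w+(v/T)e_1$ for each sigmoidal atom and the input $\sigma\lambda/2$ for each exponential atom. Place one input at $-Re_1$ and the rest at $Re_1$. Let $\gamma_T(\omega)$ be the vector of values of $\theta(Au+b)$ at these inputs. Then $\gamma_T\to\gamma$; this and all other limits in the proof are uniform on compact sets.

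By (1), the coordinates $\theta_\pm=\theta(\pm RAe_1+b)$ equal $\pm1+O(e^{-2RT})$. Hence $(\theta_+-\theta_-)/2\to1$. At the input $u$ belonging to a sigmoidal atom,

$$\theta(Au+b)-\tfrac12(\theta_++\theta_-)\longrightarrow\theta(b+v+a\cdot w).$$

At the input belonging to an exponential atom, $2\sigma(Au+b)=T\lambda_1+a\cdot\lambda+2\sigma b$. So (1) and the choice of $R$ give

$$\kappa^{-1}e^{-T\lambda_1}\,\sigma\,\big(\theta(Au+b)-\theta_{-\sigma}\big)\longrightarrow\exp(2\sigma b+a\cdot\lambda).$$

In each of these three combinations the coefficients add up to zero. Thus there are vectors $z_T\perp\mathbf 1$ with $\langle z_T,\gamma_T(\omega)\rangle\to H(\omega)$.

Take the targets $y=y^0-z_T$. Up to a constant, the loss is

$$\frac12\Big\|c_0\mathbf 1+\sum_ic_i\gamma_T(\omega_i)-y^0\Big\|^2+\sum_ic_i\langle z_T,\gamma_T(\omega_i)\rangle ,$$

which converges to $G$. For large $T$, the given wells are therefore wells of the loss, and $A_ie_1>0$ on them. ■

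Let $\mathcal H_n$ be the closure, under uniform convergence on compact sets, of the set of linear combinations of $1$ and at most $n$ atoms. It is closed under scalar multiples, and $\mathcal H_n+\mathcal H_{n'}\subseteq\mathcal H_{n+n'}$.

**Lemma 3.2** Let $H\in\mathcal H_n$. Suppose that there are $M$ disjoint compact sets $W\subset\mathbb R^{m+1}$ such that $H>0$ on $\partial W$ and $H<0$ somewhere in $W$. Then $\nu_\theta(m,1,N)\ge M$ for all $N\ge n+2$.

*Proof.* The hypothesis survives small perturbations, so we may assume that $H$ is a combination of $1$ and $n$ atoms. Take $K=1$ and $y^0=0$ in (3). Since $\gamma$ has coordinates equal to $1$ and to $-1$, we have $G\ge c_0^2+c_1^2+c_1H(\omega)$.

On the region $\{\omega\in W,\ c_1\ge0\}$, the sublevel sets of $G$ are therefore compact, and $G\geq0$ on the boundary of the region. Also, $G<0$ if $H(\omega)<0$, $c_0=0$, and $c_1>0$ is small. Let $-2\eta<0$ be the minimum of $G$ on the region. The part of the region where $G\le-\eta$ is a well on which $c_1>0$. Now apply Lemma 3.1. ■

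For $m\ge2$, the following two kinds of limits will be needed:

$$a_2^k\exp(\pm2b+a\cdot\lambda)\in\mathcal H_{k+1}\qquad\text{if }\lambda_1\le0, \tag{4}$$

$$\sum_{p=0}^{p_0}\sum_{q=0}^{q_0}\alpha_{pq}\,a_2^q\,\theta^{(p+q)}(b)\in\mathcal H_{(p_0+1)(q_0+1)}\qquad\text{for all real }\alpha_{pq}. \tag{5}$$

For (4), take the $k$th difference quotient with respect to $\lambda_2$; the case $\lambda_1=0$ follows by a further limit. For (5), note that $a_2^q\theta^{(p+q)}(b)$ is the derivative $\partial_v^p\partial_s^q$ of $\theta(b+v+a_2s)$ at $v=s=0$. All these derivatives are limits of difference quotients on one shrinking $(p_0+1)\times(q_0+1)$ grid.

## 4 Activations Close to tanh

The plan is to use a few samples to confine a unit to a curve on which $a_2=e^{2b}$. Along this curve, (5) applies to $\theta$ a differential operator with *variable* coefficients. This gives access to polynomials in the Legendre operator

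$$\mathcal L=\frac{d}{dt}(1-t^2)\frac{d}{dt}.$$

A polynomial of degree $n$ in $\mathcal L$ can annihilate $n$ Legendre polynomials, however high their degrees are.

We say that a function *has $k$ sign changes* if it takes nonzero values of alternating signs at some $k+1$ increasing points. For $n\ge1$, put

$$s_n=(n+1)(2n+1)^2+9 .$$

**Proposition 4.1** Let $\theta=\Phi\circ\tanh$ be admissible. Suppose that, for some real polynomial $\chi$ of degree $n\geq1$, the function $\chi(\mathcal L)\Phi$ has $2M+1+n(2n+1)$ sign changes in $(-1,1)$. Then $\nu_\theta(m,K,N)\ge M$ for all $m\ge2$, $K\ge1$, and $N\ge r+s_n$.

*Proof.* We first construct the curve. Put $Y=e^{2b-a_1}$ and $S=a_2e^{-a_1}$. Then $(Y,S,a_3,\dots,a_m,b)$ are global coordinates on $\mathbb R^{m+1}$, with $Y>0$. Define

$$H_1=\frac{(Y-1)^2+(S-1)^2(2S-1)}{Y}+e^{-2b}\Big(\sum_{l=3}^me^{a_l}+e^{-a_3-\dots-a_m}-(m-1)\Big),$$

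where the second summand is zero if $m=2$. The first summand expands to

$$e^{2b-a_1}-2+e^{-2b}\big(2a_2^3e^{-2a_1}-5a_2^2e^{-a_1}+4a_2\big).$$

By (4), it belongs to $\mathcal H_{10}$, and the second summand belongs to $\mathcal H_m$. So $H_1\in\mathcal H_{m+10}$.

Consider the tube

$$|Y-1|\le\tfrac14,\qquad|S-1|\le\tfrac14,\qquad|a_l|\le1\ \ (l\ge3),\qquad b\in\mathbb R .$$

Both summands are nonnegative on it, the second by the inequality of arithmetic and geometric means. Within the tube, $H_1$ vanishes exactly on the axis

$$\Gamma=\{Y=S=1,\ a_3=\dots=a_m=0\}.$$

This curve is parameterized by $b$, and $a_2=e^{2b}$ along it.

Next we construct a function that oscillates along $\Gamma$. Write $D=d/db$. The substitution $t=\tanh b$ turns $\mathcal L$ into

$$L=\cosh^2(b)\,D^2=\tfrac14\big(e^{2b}+2+e^{-2b}\big)D^2 .$$

Thus $\chi(L)\theta=(\chi(\mathcal L)\Phi)\circ\tanh$. From the operator identity $D\,e^{2qb}=e^{2qb}(D+2q)$ it follows that

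$$e^{2nb}\chi(L)=\sum_{q=0}^{2n}e^{2qb}Q_q(D)$$

for some polynomials $Q_q$ of degree at most $2n$.

In (5), the factor $a_2^q$ must be accompanied by at least $q$ derivatives. To arrange this, we multiply on the left by

$$B(D)=\prod_{q=1}^{2n}(D-2q)^q,$$

which has order $n(2n+1)$. Since $B(D+2q)$ is divisible by $D^q$,

$$h:=B(D)\big[e^{2nb}\chi(L)\theta\big]=\sum_{q=0}^{2n}e^{2qb}\,D^qR_q(D)\theta$$

for some polynomials $R_q$ of degree at most $2n^2+3n$. Define

$$H_2(a,b)=\sum_{q=0}^{2n}a_2^q\,\big(D^qR_q(D)\theta\big)(b).$$

Then $H_2=h(b)$ on $\Gamma$. Moreover, $H_2\in\mathcal H_{s_n-9}$ by (5), because $(2n^2+3n+1)(2n+1)=s_n-9$.

For real $s$ we have $(D-s)\varphi=e^{sb}D(e^{-sb}\varphi)$. By the mean value theorem, each linear factor of $B(D)$ therefore removes at most one sign change. So $h$ has $2M+1$ sign changes. Consequently, there are $M$ disjoint compact intervals $I_j$ such that $h$ is positive at both ends of $I_j$ and negative somewhere inside.

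Let $W_j$ be the part of the tube where $b\in I_j$. On the compact set $\partial W_j$, the function $H_1$ is nonnegative, and it vanishes only at two points, where $H_2>0$. Hence, for large $\Lambda$, the function

$$H=\Lambda H_1+H_2\in\mathcal H_{m+1+s_n}$$

is positive on every $\partial W_j$. It is negative at some point of $\Gamma\cap W_j$. By Lemma 3.2, $\nu_\theta(m,1,N)\ge M$ for all $N\ge m+3+s_n$, which is the claim for $K=1$. Each further unit increases $r$ by $m+2$, so Lemma 2.4 gives the general case. ■

**Theorem 1** *Let $f:\mathbb N\to\mathbb N$ be any function, and let $R,\varepsilon>0$. There is an admissible activation $\theta=\Phi\circ\tanh$, with $|\Phi(z)-z|<\varepsilon$ for all complex $|z|\le R$, such that*

$$\mu_\theta(m,K,N)\ge f(N)$$

*for all $m\ge2$, $K\ge1$, and $N\ge\max(2r+1,53)$.*

*Proof.* We may assume that $R\ge2$ and $\varepsilon\le1$. For $n\ge1$, let

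$$M_n=\max\{f(N)\mid N<2s_{n+1}\}.$$

Choose odd integers $1=d_0<d_1<\cdots$ with $d_n\ge2M_n+1+n(2n+1)$ for $n\geq1$. Put

$$\ell_k=-d_k(d_k+1),\qquad\chi_n(s)=\prod_{k<n}(s-\ell_k).$$

By Fact A.3, the Legendre polynomial $P_{d_k}$ is odd and satisfies $\mathcal LP_{d_k}=\ell_kP_{d_k}$. Also, $P_{d_n}$ takes nonzero values of alternating signs on some set $J_n\subset(-1,1)$ of $d_n+1$ points.

Fix $\eta>0$ and set $\epsilon_0=1$. Choose $\epsilon_1,\epsilon_2,\ldots>0$ successively, so small that

$$\epsilon_k\,|P_{d_k}(z)|\le2^{-k}\eta\qquad\text{for }|z|\le R+k, \tag{6}$$

$$\big|\epsilon_k\chi_n(\ell_k)P_{d_k}(t)\big|<2^{n-k}\big|\epsilon_n\chi_n(\ell_n)P_{d_n}(t)\big|\qquad\text{for }1\le n<k,\ t\in J_n. \tag{7}$$

This is possible because, for each $k$, (7) consists of finitely many inequalities whose right sides are positive and already determined.

By (6), the series $\Phi_*=\sum_{k\ge0}\epsilon_kP_{d_k}$ converges uniformly on compact sets. Its sum is an odd entire function, within $\eta$ of $P_1(z)=z$ on $|z|\le R$. For small $\eta$, the function $\Phi=\Phi_*/\Phi_*(1)$ satisfies the required estimate. Cauchy's inequality then gives $|\Phi'-1|<1$ on $[-1,1]$, so $\Phi$ is admissible.

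Termwise differentiation gives

$$\chi_n(\mathcal L)\Phi_*=\sum_{k\ge n}\epsilon_k\chi_n(\ell_k)P_{d_k}.$$

By (7), on $J_n$ this sum has the sign of its first term. So $\chi_n(\mathcal L)\Phi$ has $d_n$ sign changes.

Now let $N\ge\max(2r+1,53)$. Since $2s_1-1=53$, there is a largest $n\ge1$ with $2s_n-1\le N$. For this $n$ we have $N-r\ge(N+1)/2\ge s_n$ and $f(N)\le M_n$. Proposition 4.1 and Lemma 2.3 finish the proof. ■

Since $\tanh$ is bounded on each strip $|\operatorname{Im}z|\le s<\pi/2$, the activation can be taken uniformly close to $\tanh$ on any such strip. In particular, any finite number of its derivatives can be taken uniformly close to those of $\tanh$ on $\mathbb R$.

Give the admissible functions $\Phi$ the topology of uniform convergence on compact subsets of $\mathbb C$. They form an open subset of the complete metric space of real odd entire functions with $\Phi(1)=1$, and hence a Baire space.

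**Corollary 4.2** For each $f:\mathbb N\to\mathbb N$, there is a residual set of admissible $\Phi$ with the following property. For infinitely many $N$, one has $\mu_\theta(m,K,N)\ge f(N)$ for all $m\ge2$ and $K\geq1$ with $2r+1\le N$.

*Proof.* Take $M_n$ as above. Let $U_j$ be the set of admissible $\Phi$ that satisfy the hypothesis of Proposition 4.1, with $M=M_n$, for some $n\ge j$. This set is open.

To see that it is dense, it suffices to approximate an admissible polynomial $\Phi$. Choose $n\ge j$ larger than its degree, and put $\chi(s)=\prod_{k<n}(s+k(k+1))$. Then $\chi(\mathcal L)\Phi=0$. So $(1-\epsilon)\Phi+\epsilon P_d\in U_j$ for a sufficiently large odd $d$ and all small $\epsilon>0$.

Each $\Phi\in\bigcap_jU_j$ has the stated property, with $N=2s_n-1$ for infinitely many $n$. ■

**Remark 4.3** The second input is essential to the proof, since it supplies the multiplier $a_2$ in (5). We do not know whether Theorem 1 holds for a fixed net with $m=1$. □

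## 5 The Case of tanh

We now let all $K$ units choose among the zeros of one function $H$.

An *exponential sum with $t$ terms* is a function $\sum_{j=1}^t\alpha_je^{a\cdot\lambda_j}$ with real coefficients and real exponent vectors. We say that a function has *size $t$* if it is a limit, uniformly on compact sets, of exponential sums with at most $t$ terms whose exponents remain bounded.

**Proposition 5.1** Suppose that a nonnegative function $V$ of size $t$ on $\mathbb R^m$ has $M$ isolated zeros. Then, for all integers $K,q\ge1$ and $N\ge t+2Kq+2$,

$$\nu_{\tanh}(m,K,N)\ge(qM)^K .$$

*Proof.* We use the $2Kq$ sigmoidal atoms $\tanh(b+k)$, $k=1,\dots,2Kq$, together with $t$ exponential atoms of sign $-1$. The map $\gamma$ then depends only on $b$, and it does not depend on which exponential atoms are used.

For distinct $b_1,\dots,b_K$, the vectors $\mathbf 1,\gamma(b_1),\dots,\gamma(b_K)$ are linearly independent. Indeed, $c_0+\sum_ic_i\tanh(b_i+v)$ is a rational function of $e^{2v}$ with numerator of degree at most $K$. If it vanishes at $2Kq>K$ points, then it vanishes identically, and inspection of the poles shows that all coefficients are zero.

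Put $y^0=\sum_{i=1}^K\gamma(i)$, and let $G_0$ be the first term in (3). For fixed distinct biases, $G_0$ is a strictly convex quadratic function of $c=(c_0,\dots,c_K)$. Its minimizer depends continuously on the biases, and it equals $(0,1,\dots,1)$ when $b_i=i$ for all $i$. Choose $\delta\in(0,1/2)$ so that the minimizer has $c_1,\dots,c_K>0$ whenever $|b_i-i|<\delta$ for all $i$.

For each $i$, choose a set $B_i$ of $q$ numbers in $(i-\delta,i+\delta)$. Put

$$U(b)=\frac{\prod_{s\in B_1\cup\dots\cup B_K}\big(e^{2b}-e^{2s}\big)^2}{\prod_{k=1}^{2Kq}\big(1+e^{2(b+k)}\big)} .$$

Partial fractions in $e^{2b}$ show that $U$ is a combination of $1$ and our sigmoidal atoms. Let $C$ exceed the first coordinates of all exponents in the sums approximating $V$, and set

$$H_0(a,b)=U(b)+e^{-2b-Ca_1}V(a)\ge0,\qquad G=G_0+\Lambda\sum_{i=1}^Kc_iH_0(\omega_i).$$

For each $i$, let $\omega_i^*$ consist of one of the $M$ isolated zeros of $V$ and a bias from $B_i$. There are $(qM)^K$ such tuples $\omega^*$, and each is an isolated zero of $\sum_iH_0(\omega_i)$. We construct a well around each.

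Let $c^*$ minimize $G_0(\cdot,\omega^*)$, with value $g^*$. Let $Z$ be a closed ball about $c^*$ on which $c_1,\dots,c_K>0$. Choose a closed ball $W$ about $\omega^*$ so small that:

- $G_0>g^*$ on $\partial Z\times W$;
- $\omega^*$ is the only zero of $\sum_iH_0(\omega_i)$ in $W$;
- $b_1<\dots<b_K$ on $W$, and the balls belonging to different tuples are disjoint.

For every $\Lambda>0$ we have $G(c^*,\omega^*)=g^*$, and $G>g^*$ on $\partial Z\times W$. For large $\Lambda$, also $G>g^*$ on $Z\times\partial W$. Thus one value of $\Lambda$ makes all the sets $Z\times W$ wells of $G$.

They remain wells when $V$ is replaced by a close enough exponential sum with at most $t$ terms. After this replacement, Lemma 3.1 applies with $H=\Lambda H_0$. ■

**Theorem 2** *Let $m,K\ge1$ and $N\ge2r+1$, and put $n=\lfloor(N-3)/(2m+2)\rfloor$. Then $n\ge K$, and*

$$\mu_{\tanh}(m,K,N)\ge\lfloor n/K\rfloor^K\,n^{mK},\qquad\rho_{\tanh}(m,K,N)\ge e^{-K}n^{(m+1)K}.$$

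*In particular, $\mu_{\tanh}(m,K,2r+1)\ge K^{mK}$.*

*Proof.* Since $N-3\ge2K(m+2)$, we have $n\ge K$. The function

$$V(a)=\sum_{l=1}^m\prod_{k=1}^n(e^{a_l}-k)^2$$

is a nonnegative exponential sum with $2nm+1$ terms and exactly $n^m$ zeros. With $q=\lfloor n/K\rfloor$,

$$(2nm+1)+2Kq+2\le2n(m+1)+3\le N .$$

Proposition 5.1 and Lemma 2.3 give the first estimate. The second follows from (2), because $2q\ge n/K$ and $K!\ge(K/e)^K$. ■

### 5.1 Comparison with Fewnomial Bounds

A *system with $t$ monomials* is a finite set of equations, each stating that an exponential sum vanishes, in which at most $t$ different exponent vectors occur altogether. Its real solutions correspond, by exponentiating the variables, to the positive solutions of a polynomial system with real exponents.

Let $\Xi(t)$ be the largest number of nondegenerate real solutions of such a system with as many equations as unknowns. Khovanskii's theorem [8] gives $\Xi(t)\le2^{O(t^2)}$; see [4, 13] for refinements. The recent constructions in [3, 13] give $\Xi(t)\ge2^{t-1}/t$.

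The proof of the next lemma parameterizes the kernel of the coefficient matrix, as in the Gale duality of [4].

**Lemma 5.2** Suppose that a system with $t$ monomials, and any number of equations, has $M\geq1$ isolated real solutions. Then, for some $d\le2t$, there is a nonnegative function of size $5t+1$ on $\mathbb R^d$ with $M$ isolated zeros. Moreover, $M\le\Xi(5t+1)$.

*Proof.* The system says that the vector $(e^{x\cdot\lambda_j})_{j\le t}$ lies in a certain linear subspace of $\mathbb R^t$. Let $\xi\mapsto(p_j(\xi))_j$ be a linear isomorphism onto this subspace. Since there is an isolated solution, the $\lambda_j$ span the space of unknowns, so $x$ has at most $t$ coordinates. The function

$$V(x,\xi)=\sum_{j=1}^t\big(e^{x\cdot\lambda_j}-p_j(\xi)\big)^2$$

thus has at most $2t$ variables, and each isolated solution gives an isolated zero of $V$.

Replace each $p_j$ by $(e^{\epsilon p_j}-1)/\epsilon$. This yields exponential sums $V_\epsilon$, each with one constant term and at most $5t$ other terms. Their exponents remain bounded, and $V_\epsilon\to V$ as $\epsilon\to0$. This proves the first claim.

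Small balls about the $M$ zeros are disjoint wells of $V$. They are also wells of $V_\epsilon-\eta\cdot(x,\xi)$ when the number $\epsilon$ and the vector $\eta$ are small. By Sard's theorem, we may take $\eta$ to be a regular value of $\nabla V_\epsilon$. Each well then contains a nondegenerate solution of $\nabla V_\epsilon=\eta$, which is a square system with $5t+1$ monomials. ■

**Theorem 3** *For all $m,K\geq1$ and $N\ge2r+1$,*

$$\rho_{\tanh}(m,K,N)\le\Xi(41NK).$$

*Conversely, for each $t\ge2$ there is an $m\le2t$ such that*

$$\mu_{\tanh}(m,1,5t+7)\ge\Xi(t).$$

*Proof.* For the second statement, apply Lemma 5.2 to a system with $\Xi(t)$ nondegenerate solutions, and take $m=d$. Then apply Proposition 5.1 with $K=q=1$. Lemma 2.3 is available because $5t+7\ge2m+7=2r+1$.

For the first statement, we rewrite the critical point equations of [11, §6.1] as a system with few monomials. Fix a sample outside the exceptional set of Fact A.2. Introduce unknowns $z_{ij}>0$ and residuals $\tau_j$, and impose

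$$z_{ij}+z_{ij}e^{2(A_iu_j+b_i)}=1,\qquad\tau_j=c_0+\sum_ic_i(1-2z_{ij})-y_j,$$

$$\sum_j\tau_j=0,\qquad\sum_j\tau_jz_{ij}=0,\qquad\sum_j\tau_jz_{ij}(1-z_{ij})\binom{u_j}{1}=0 .$$

The first equation says that $\tanh(A_iu_j+b_i)=1-2z_{ij}$. Hence the solutions with weights in the open set $\mathbb X$ correspond exactly to the critical points. They are finite in number, and so they are isolated.

Choose $C$ larger than all $|c_i|$ and $|\tau_j|$ at these solutions. Substitute

$$z_{ij}=e^{\zeta_{ij}},\qquad c_i=e^{g_i}-C,\qquad\tau_j=e^{h_j}-C.$$

The monomials that now occur are $1$, the $e^{g_i}$, the $e^{h_j}$, and, for each pair $(i,j)$,

$$z_{ij},\quad z_{ij}^2,\quad z_{ij}e^{2(A_iu_j+b_i)},\quad e^{g_i}z_{ij},\quad e^{h_j}z_{ij},\quad e^{h_j}z_{ij}^2 .$$

Their number is at most $6NK+N+K+2\le8NK$. By Lemma 5.2, there are at most $\Xi(40NK+1)$ critical points. ■

Combining the two parts with (2) gives the following.

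**Corollary 5.3** Let $\alpha\ge1$. An estimate $\rho_{\tanh}(m,K,N)\le2^{O((NK)^\alpha)}$ holds uniformly over all $m$, $K$, and $N\ge2r+1$ if and only if $\Xi(t)\le2^{O(t^\alpha)}$. The same equivalence holds if one counts only the strict local minima of nets with a single unit. □

**Remark 5.4** There is a similar obstacle in fixed dimension. For a system with $t$ monomials in $m$ unknowns, the sum of the squares of the equations has at most $t(t+1)/2$ terms. By Proposition 5.1, a bound for $\mu_{\tanh}(m,1,N)$ that is polynomial in $N$ would therefore give a bound, polynomial in $t$, for the isolated solutions of all such systems. □

## A Some Facts Quoted in the Text

A function is *definable* if its graph is first-order definable over the real field, with the exponential and all analytic functions restricted to compact cubes. An odd function $\theta$ has the *independence property* if the functions $1,\theta(a_1s+b_1),\dots,\theta(a_ls+b_l)$ are linearly independent whenever the pairs $(a_i,b_i)$ are distinct and all $a_i>0$.

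**Fact A.1** ([1]; [11, Fact 6.2]) Suppose that $\theta$ extends analytically to $\{|\operatorname{Im}z|\le\lambda\}\setminus\{z_0,\bar z_0\}$, where $\operatorname{Im}z_0=\lambda>0$, and that the extension is unbounded near $z_0$ and near $\bar z_0$. Then $\theta$ has the independence property. □

**Fact A.2** ([11, Theorem 4, and Lemma 6.3 with its proof]) Let $\theta$ be odd, analytic and definable, with the independence property, and let $N\ge2r+1$. There are an integer $\rho$ and a finite union $F$ of embedded analytic submanifolds of positive codimension in the space of samples, such that the loss has at most $\rho$ critical points in $\mathbb X$ for every sample outside $F$. Furthermore, two points of $\mathbb X$ compute the same function exactly when they differ by a permutation of units and by sign changes $(c_i,A_i,b_i)\mapsto-(c_i,A_i,b_i)$. Each such class has $2^KK!$ elements. □

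**Fact A.3** ([12]) The Legendre polynomial $P_d$ has degree $d$ and the parity of $d$. It satisfies $P_d(1)=1$ and $\mathcal LP_d=-d(d+1)P_d$, and it has $d$ simple zeros in $(-1,1)$. □
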